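\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\ebh}{\mathrm{eBH}}
\newcommand{\emax}{e_{\max}}
\newcommand{\nmax}{n_{\max}}
\newcommand{\epost}{\epsilon_{\mathrm{post}}}
\newcommand{\dpost}{\delta_{\mathrm{post}}}
\newcommand{\clip}[1]{\left[#1\right]_0^1}

\title{False Discovery Rate Control in Behavior Discovery\\ via a Dry Run}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

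\begin{abstract}
An automated search for behaviors of a generative model decides as it goes how many hypotheses to test, which makes its false discovery rate (FDR) hard to analyze. \citet{madras2026} bound the FDR of such a search, DISCO, through a conditional independence theorem obtained by graphical $d$-separation. We give an elementary proof of their pre-hoc and post-hoc theorems, with the same assumptions and constants, that needs neither ingredient. We compare DISCO with a \emph{dry run} in which every null $p$-value is set to $1$. The dry run ignores the null data, yet it makes the same choices as the real run until some null $e$-process exits. The analysis therefore reduces to that of a fixed design.
\end{abstract}

\section{Introduction}

An audit of a generative model is useful only if most of the behaviors it reports are real. The eBH procedure \citep{wang2022} gives such a guarantee when the number $K$ of hypotheses is fixed beforehand. An auditing agent, however, chooses between old and new hypotheses in light of its results. Then $K$ is correlated with the evidence, and the factor $1/K$ in the eBH argument can no longer be taken outside the expectation.

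The DISCO algorithm of \citet{madras2026} handles this by showing the agent only a binned version of each $e$-process. Their proof represents the adaptive execution as a directed graph. It argues by $d$-separation that a stopped null $e$-process, given its bin history of random length, is independent of the data of all other hypotheses. This independence is then used to separate each $e$-value from $K$.

We show that the dependence can be removed before any expectation is taken. Our contributions are:
\begin{itemize}
\item We reduce DISCO to a non-adaptive design by a deterministic comparison of two runs (App.~\ref{app:dry}). No graphical model, martingale or optional stopping theorem is involved.
\item We deduce both main theorems of \citet{madras2026} at full strength (Sec.~\ref{sec:statements}). The pre-hoc theorem becomes the expectation of a single inequality.
\item As by-products, we obtain their budget-aware bound without a linear program, and their boosted bounds. We also correct the constants in their multi-bin certificate (App.~\ref{app:ext}).
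\end{itemize}
The exit event used below comes from their proof. Following an adaptive procedure along the path on which nothing goes wrong is a known device in adaptive data analysis and cryptography; App.~\ref{app:related} gives the sources.

\section{Behavior Discovery with eBH}

\paragraph{Notation.}
A stochastic black-box model maps queries $X$ to outputs $Y$. An algorithm tests $K$ hypotheses about the model ($K_{\mathrm{obs}}$ in \citealp{madras2026}) and rejects a subset $R$. We call a true null hypothesis simply a \emph{null}, and write $\cN$ for the set of nulls tested. Following \citet{bh1995},
\[
\FDP=\frac{|\cN\cap R|}{\max(|R|,1)},\qquad \FDR=\E[\FDP].
\]

\subsection{Background: $p$-values and $e$-values}

A null $p$-value is \emph{valid} if $\PP(p\le x)\le x$ for all $x\in[0,1]$. Fix $\kappa\in(0,1)$ and let $e(p)=\kappa p^{\kappa-1}$ \citep{vovk2021}. This function is decreasing and integrates to $1$, so $\E[e(p)]\le1$ for valid $p$. The \emph{$e$-process} of a hypothesis $h$ is the running product of $e(p)$ over the $p$-values it has received. We write $E^h$ for its final value.

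\subsection{Background: the eBH Procedure}

Let $E^{[k]}$ be the $k$-th largest final value. For $a\in(0,1]$, the procedure $\ebh(a,K)$ finds the largest $k$ with $E^{[k]}\ge K/(ak)$ and rejects the top $k$ hypotheses. It rejects nothing if there is no such $k$, or if $a=0$. Every rejected $h$ thus has $1/|R|\le aE^h/K$. Summing over rejected nulls gives the inequality of \citet{wang2022}, which holds on every run:
\begin{equation}\label{eq:ebh}
\FDP\le\frac aK\sum_{h\in\cN}E^h .
\end{equation}

\section{DISCO: Analysis by a Dry Run}

\subsection{Defining DISCO}

The query budget allows a fixed number $N$ of rounds. In round $i$, a possibly randomized selector picks a hypothesis $h_i$, old or new. A batch of queries $X_i$ is drawn from a distribution attached to $h_i$, and the model returns $Y_i$. A test on this batch yields a $p$-value $p_i$, and the $e$-process of $h_i$ is multiplied by $e(p_i)$. At the end, DISCO applies eBH with the realized value of $K$. The assumptions are those of the main theorems of \citet{madras2026}, which use two bins.

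\begin{assumption}[\textbf{Freezing}]\label{a:freeze}
Constants $\emax>1$ and $\nmax\ge1$ are fixed in advance. A hypothesis \emph{exits} when its e-process is at least $\emax$. It cannot be selected again after it exits or after it has been selected $\nmax$ times.
\end{assumption}

\begin{assumption}[\textbf{Binning}]\label{a:bin}
The selector sees only past hypotheses, past queries and past bins. An $e$-process is in bin $A$ (active) if it is below $\emax$, and in bin $H$ (high) otherwise.
\end{assumption}

\begin{assumption}[\textbf{Known null law}]\label{a:null}
Null $p$-values are valid and have a known law $P_0$, whatever the queries.
\end{assumption}

\begin{assumption}[\textbf{Memoryless model}]\label{a:memory}
Given $X_i$, the output $Y_i$ is independent of earlier queries and outputs and of the hypotheses proposed so far.
\end{assumption}

\subsection{Proving DISCO Controls FDR}

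We outline the argument before stating the theorems.

\paragraph{Step 1.} Draw in advance one $p$-value from $P_0$ per round, to be used if that round tests a null. Fix all other randomness.

\paragraph{Step 2.} Run DISCO with these $p$-values replaced by $1$. This dry run is deterministic. The real run follows it until a null exits, because until then the selector cannot tell the two apart.

\paragraph{Step 3.} Apply \eqref{eq:ebh} along the schedule of the dry run, where the number of hypotheses and all sample sizes are constants.

\subsubsection{Theorem statements}\label{sec:statements}

A \emph{null walk} is a sequence $W_m=e(u_1)\cdots e(u_m)$ with $u_1,u_2,\dots$ i.i.d.\ from $P_0$. Define
\[
E_A(n)=\E[W_n\mid W_1,\dots,W_n<\emax],\qquad
P_H(n)=\PP\Big(\max_{m\le n}W_m\ge\emax\Big),
\]
and $E_A=\max_{1\le n\le\nmax}E_A(n)$. The conditioning event has positive probability, since $\PP(e(u_1)\le1)>0$. Let $\alpha\in(0,1]$, let $\bar K$ be a deterministic upper bound on $K$, and let $\clip{\cdot}$ denote clipping to $[0,1]$.

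\paragraph{Pre-hoc guarantee.} The first bound can be computed before any query is made.

\begin{theorem}[Pre-Hoc; \citealp{madras2026}, Theorem 1]\label{thm:pre}
Under Assumptions \ref{a:freeze}--\ref{a:memory}, DISCO with $\ebh(\alpha,K)$ satisfies
\[
\FDR\le\alpha E_A+\bar K P_H(\nmax).
\]
With the level $\alpha^\star=\clip{(\alpha-\bar KP_H(\nmax))/E_A}$ in place of $\alpha$, it satisfies $\FDR\le\alpha$.
\end{theorem}

\paragraph{Post-hoc guarantee.} The second bound uses the selection counts $\mathbf n=(n_h)$ and final bins $\mathbf D=(D_h)$ of the completed run. Let $\cB$ be the event that some null exits, and put
\[
\epost=\frac1K\sum_{h:\,D_h=A}E_A(n_h),\qquad \dpost=K\,P_H(\nmax).
\]

\begin{theorem}[Post-Hoc; \citealp{madras2026}, Theorem 2]\label{thm:post}
Under Assumptions \ref{a:freeze}--\ref{a:memory}, we have $\PP(\cB)\le\E[\dpost]\le\bar KP_H(\nmax)$, and DISCO with $\ebh(\alpha,K)$ satisfies
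\[
\E[\FDP\mid\cB^c,\mathbf n,\mathbf D,K]\le\alpha\,\epost .
\]
With the level $\alpha^\star=\clip{\alpha/\epost}$ in place of $\alpha$ (where $\alpha/0=\infty$), this conditional expectation is at most $\alpha$.
\end{theorem}

App.~\ref{app:proof} contains the complete proofs of both theorems.

\section{Conclusion}

With two bins, a null that has not exited always gives the selector the same answer. Up to the first null exit, DISCO therefore follows a schedule that does not depend on the null data. This accounts for both terms of the guarantee: $\alpha E_A$ is the eBH bound on that schedule, and $\bar KP_H(\nmax)$ bounds the probability of leaving it.

\appendix

\section{Related Work}\label{app:related}

The algorithm, both theorems, and the idea of paying for null exits by a union bound are due to \citet{madras2026}. Theirs is the only earlier proof we know. What is new here is the use of the dry run in place of their conditional independence theorem.

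\paragraph{Sequential testing with $e$-values.}
The eBH procedure has been extended to \emph{adaptive sampling} from a fixed family of hypotheses \citep{xu2021,wang2025,lin2026}, and to \emph{online testing} with weights chosen in advance \citep{fischer2024}. These results normalize by constants, so they do not cover a data-dependent $K$.

\paragraph{Removing adaptivity.}
The closest precedent for our argument is in \emph{adaptive data analysis}. The Generic Holdout of \citet{nakkiran2018} exploits the fact that an analyst who receives only pass/fail answers proposes a predetermined list of hypotheses until the first pass. Related arguments over the tree of possible answers appear in \citet{dwork2015}, \citet{blum2015} and \citet{feng2022}. In \emph{cryptography}, our two runs would be called identical-until-bad games \citep{bellare2006}. These works mainly use the device to bound a failure probability. We also use it to make the eBH denominator constant. Drawing observations in advance is standard for \emph{bandits} \citep[Sec.~4.6]{lattimore2020}, and rerunning a procedure with one $p$-value replaced by a constant is standard in \emph{leave-one-out} proofs of FDR control \citep[e.g.,][]{javanmard2018}.

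\section{False Discovery Rate Control for DISCO: Complete Proofs}\label{app:proof}

\subsection{The Dry Run}\label{app:dry}

\paragraph{Step 1: Drawing the Null $p$-values in Advance.}
By Assumptions \ref{a:null} and \ref{a:memory}, the law of $p_i$ given $h_i$, $X_i$ and the past depends only on $(h_i,X_i)$, and it is $P_0$ when $h_i$ is null. By Assumption \ref{a:bin}, $Y_i$ affects later rounds only through $p_i$. We may therefore generate the run as follows without changing its law. Draw $u_1,\dots,u_N$ i.i.d.\ from $P_0$, and set $p_i=u_i$ whenever $h_i$ is null. An independent seed $\omega$ supplies fresh randomness in each round for the selector, the queries and the non-null $p$-values.

Fix $\omega$, and write $\PP_\omega$ and $\E_\omega$ for probability and expectation over the $u_i$.

\paragraph{Step 2: Comparing Two Runs.}
The \emph{dry run} is the run with seed $\omega$ and every $u_i$ replaced by $1$. Since $e(1)=\kappa<1$, its nulls always stay in bin $A$. We mark its quantities with a circle. Thus $\cN^\circ$, $n_h^\circ$ and $K^\circ$ are constants, with $|\cN^\circ|\le K^\circ\le\bar K$ and $n^\circ_h\le\nmax$.\footnote{If $K\le\bar K$ is assumed only almost surely, then $K^\circ\le\bar K$ for almost every $\omega$, because \eqref{eq:key} shows that $K=K^\circ$ with positive $\PP_\omega$-probability.}

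For $h\in\cN^\circ$, form the running product of the actual values $e(u_i)$ over the rounds $i$ in which the dry run selects $h$. Let $W^h$ be its last value, and let $S_h$ be the event that it stays below $\emax$ throughout. These sets of rounds are fixed and disjoint, so the products are independent null walks of fixed lengths. By definition,
\begin{equation}\label{eq:walk}
\E_\omega[W^h\mid S_h]=E_A(n_h^\circ),\qquad \PP_\omega(S_h^c)=P_H(n_h^\circ).
\end{equation}

Suppose the selector has seen the same history in both runs before round $i$. Then both runs choose the same hypothesis and queries in round $i$. A non-null receives the same $p$-value in both, as it has in all earlier rounds, so it reports the same bin. A null reports $A$ in both, unless it exits in the real run. By induction, \emph{the runs make the same selections up to and including the first null exit, and throughout if there is none.} Over those rounds, the real null $e$-processes are exactly the products formed above. A first exit by $h$ therefore violates $S_h$, and if there is no exit then every $S_h$ holds. Hence
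\begin{equation}\label{eq:key}
\begin{gathered}
\cB^c=\bigcap_{h\in\cN^\circ}S_h,\qquad\text{and on this event}\\
(\cN,\mathbf n,\mathbf D,K)=(\cN^\circ,\mathbf n^\circ,\mathbf D^\circ,K^\circ),\qquad E^h=W^h\ \text{ for } h\in\cN^\circ .
\end{gathered}
\end{equation}

\subsection{Proof of Pre-Hoc FDR Control (Theorem \ref{thm:pre})}\label{app:pre}

\paragraph{Step 3: Applying eBH to a Fixed Design.}
On every run,
\begin{equation}\label{eq:main}
\FDP\le\sum_{h\in\cN^\circ}\Big(\frac{\alpha}{K^\circ}\,W^h\,\one_{S_h}+\one_{S_h^c}\Big).
\end{equation}
Indeed, if every $S_h$ holds, this is \eqref{eq:ebh} combined with \eqref{eq:key}. Otherwise the right side is at least $1$. By \eqref{eq:walk}, each summand has $\E_\omega$-mean at most $\alpha E_A/K^\circ+P_H(\nmax)$. There are at most $K^\circ\le\bar K$ summands, so $\E_\omega[\FDP]\le\alpha E_A+\bar KP_H(\nmax)$. Averaging over $\omega$ proves the bound.

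If $\alpha^\star=0$, nothing is rejected. Otherwise the bound at level $\alpha^\star$ is $\alpha^\star E_A+\bar KP_H(\nmax)\le\alpha$. \qed

\subsection{Proof of the Post-Hoc Certificate (Theorem \ref{thm:post})}\label{app:post}

\paragraph{The conditional bound.}
Let the eBH level $a$ be any function of $(\mathbf n,\mathbf D,K)$. By \eqref{eq:key}, on $\cB^c$ both $a$ and $\epost$ take their dry-run values. The walks are independent, so $\E_\omega[W^h\mid\cB^c]=\E_\omega[W^h\mid S_h]$. Every $h\in\cN^\circ$ has $D_h^\circ=A$, so \eqref{eq:ebh} and \eqref{eq:walk} give
\[
\E_\omega[\FDP\mid\cB^c]\le\frac{a^\circ}{K^\circ}\sum_{h\in\cN^\circ}E_A(n_h^\circ)\le a^\circ\epost^\circ .
\]
On $\cB^c$, the triple $(\mathbf n,\mathbf D,K)$ is a function of $\omega$. The tower property under $\PP(\,\cdot\mid\cB^c)$ therefore yields $\E[\FDP\mid\cB^c,\mathbf n,\mathbf D,K]\le a\,\epost$. Take $a=\alpha$ or $a=\alpha^\star$.

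\paragraph{The exit probability.}
For $h\in\cN^\circ$, let $t_h$ be the first round in which the dry run selects $h$. Let $O_h$ be the event that the real run also selects $h$ in round $t_h$. The event $O_h$ depends only on the $u_i$ with $i<t_h$, and $S_h$ only on those with $i\ge t_h$, so they are independent. If $h$ is the first null to exit, then $O_h\cap S_h^c$ occurs, by Step 2. Since at most $K$ of the events $O_h$ occur,
\begin{equation}\label{eq:exit}
\PP_\omega(\cB)\le\sum_{h\in\cN^\circ}\PP_\omega(O_h)\,P_H(\nmax)\le\E_\omega[K]\,P_H(\nmax).
\end{equation}
Averaging over $\omega$ gives $\PP(\cB)\le\E[\dpost]\le\bar KP_H(\nmax)$. \qed

\section{DISCO: Extensions}\label{app:ext}

This section treats several variants from the appendices of \citet{madras2026}. None of it is needed for Theorems \ref{thm:pre} and \ref{thm:post}.

\subsection{Tightening the Exit Term}

In \eqref{eq:main}, the exit indicators have total mean $\sum_{h\in\cN^\circ}P_H(n_h^\circ)$. The dry run has only $N$ rounds, so
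\[
\FDR\le\alpha E_A+\max\Big\{\sum_jP_H(n_j):\ n_j\in\{1,\dots,\nmax\},\ \sum_jn_j\le N\Big\}.
\]
Their knapsack bound, derived by linear programming, has the constraint $\sum_jc(n_j)\le N$, where $c(n)\le n$ is the expected number of rounds used by a null that is allowed up to $n$. Our constraint is stricter, so the bound above implies theirs.

\subsection{The Unconditional Certificate}

App.~\ref{app:post} gives $\FDR\le\E[a\,\epost]+\PP(\cB,\,a>0)$. For $a=\alpha$ this yields $\FDR\le\E[\alpha\epost+\dpost]$.

Now take $a=\clip{(\alpha-\dpost)/\epost}$, with $a=0$ when $\dpost\ge\alpha$. Let $k\le N$ be the largest integer with $kP_H(\nmax)<\alpha$. If $a>0$ then $K\le k$, so the first null to exit is among the first $k$ hypotheses of the dry run. Keeping only those terms in \eqref{eq:exit} gives
\[
\PP(\cB,\,a>0)\le\E[\min(K,k)]\,P_H(\nmax)\le\E[\min(\dpost,\alpha)].
\]
Since $a\,\epost\le\alpha-\min(\dpost,\alpha)$, this level achieves $\FDR\le\alpha$.

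\subsection{Boosting}

Boosted DISCO applies $\ebh(\alpha,K)$ to the values $b(n_h,K)E^h$, for a fixed table of factors $b$. Following \citet{wang2022}, let $T_k(x)=k/\lceil k/x\rceil$ for $x\ge1$, and $T_k(x)=0$ otherwise. For a rejected null, $x=\alpha b(n_h,K)E^h$ is at least $K/|R|$. Hence $\lceil K/x\rceil\le|R|$, and
\[
\FDP\le\frac1K\sum_{h\in\cN}T_K\big(\alpha\,b(n_h,K)\,E^h\big).
\]
Use this in place of \eqref{eq:ebh}. Because $n^\circ_h$ and $K^\circ$ are constants, App.~\ref{app:proof} gives the displayed bounds of both theorems with $\alpha E_A(n_h)$ replaced by $\phi(n_h,K)$ and $\alpha E_A$ by $\max_{n\le\nmax,\,k\le\bar K}\phi(n,k)$, where
\[
\phi(n,k)=\E\big[T_k(\alpha\,b(n,k)\,W_n)\mid W_1,\dots,W_n<\emax\big].
\]

\subsection{Beyond Binary Binning}

Suppose $[0,\emax)$ is split into finitely many bins. For a bin sequence $d=(d_1,\dots,d_n)$, let
\[
\mu(d)=\E[W_n\mid W_m\in d_m\text{ for all }m\le n],
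\]
with $\mu(d)=0$ if the condition has probability zero.

We now use one dry run for each record $r$ of the bins reported in the $N$ rounds. Fix $\omega$ and a record of positive $\PP_\omega$-probability. Replay DISCO with its bins read from $r$, and form the null walks on the rounds of this replay. By the induction of Step 2, the real run has record $r$ exactly when each walk follows the bin sequence $d^h$ that $r$ assigns to it. (This is the rectangle property of communication protocols; see \citealp{kushilevitz1997}.) The walks are independent, so \eqref{eq:ebh} gives, on $\cB^c$,
\[
\E[\FDP\mid\omega,r]\le\frac\alpha K\sum_{h:\,D_h\ne H}\mu(d^h).
\]

For the exit event we use the argument of \citet{madras2026}. Each $u_i$ is assigned to a hypothesis before it is seen. So the $p$-values of a newly selected null, padded to length $\nmax$ by extra draws, are i.i.d.\ from $P_0$ given the past. That null exits with conditional probability at most $P_H(\nmax)$, and summing gives $\PP(\cB)\le\E[\dpost]$. In particular, $\FDR\le\alpha\max_d\mu(d)+\bar KP_H(\nmax)$, where $d$ ranges over sequences of at most $\nmax$ active bins.

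\begin{remark}[The whole bin sequence matters]
The multi-bin appendix of \citet{madras2026} replaces $\mu(d)$ by the mean of a non-exiting walk given only its length and final bin. With two bins these coincide. With more bins we do not claim their constants, and the conditional certificate can fail with them.

To see this, take $\kappa=\frac12$, $\alpha=\frac14$, $N=\nmax=2$, and bins $[0,2)$, $[2,5)$, $[5,\infty)$. Let $P_0$ give masses $0.01,\,0.01,\,0.98$ to $\frac1{100},\,\frac1{16},\,1$. This law is valid, and the corresponding $e$-values are $5,\,2,\,\frac12$. Let every hypothesis be null, and let the selector repeat its first hypothesis exactly when that hypothesis lands in $[2,5)$. Given $K=1$ and final bin $[2,5)$, the final value is $2\cdot2=4$, so no null exits and $\FDP=1$. A null walk, however, can also end in that bin through $\frac12\cdot5$. Its mean given only the final bin is $(4+98\cdot\frac52)/99=\frac{83}{33}$, which would certify a conditional FDR of at most $\frac{83}{132}<1$.
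\end{remark}

\end{document}
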